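\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[T1]{fontenc}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rmq}{Remark}[section]

\newcommand\M{\mathcal M}
\newcommand\C{\mathcal C}
\newcommand\D{\mathcal D}
\newcommand\Sc{\mathcal S}
\newcommand\Zset{\mathbb Z}
\newcommand\barF{\overline F}
\newcommand\est{\hat\alpha^*_n}

\title{A universal estimator for the tail index, on $\M$ and beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Cadena estimated the index of a tail in $\M$, a class containing the regularly varying tails, by the ratio of $\log(n/k)$ to the logarithm of one upper order statistic. We prove that the minimum of these ratios over $k\le k_n$ is universal. On any model that is stable under Pareto noise, for independent or for arbitrary stationary ergodic data, it is consistent as soon as some estimator based on the $k_n$ largest observations is. For a suitable $k_n$ it is consistent as soon as any estimator at all is, and this happens exactly when the sample moments of order above the index diverge at a common rate. These results hold for weak and for strong consistency. The class $\M$, together with the tails of infinite index, turns out to be the largest such model on which the index can be estimated from the top $n^{o(1)}$ of $n$ independent observations. Under strong mixing at rate $m^{-\theta}$, the top $n^{1/(1+\theta)-o(1)}$ observations are necessary and sufficient.
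\end{abstract}

\section{Introduction}

The tail index $\alpha$ of a distribution $F$ on $[0,\infty)$ separates its finite moments from its infinite ones. It is usually estimated under the assumption that $\barF=1-F$ is regularly varying (RV), that is, $\barF(tx)/\barF(x)\to t^{-\alpha}$ as $x\to\infty$ for all $t>0$. For the estimator of Hill \cite{Hill} this assumption cannot be weakened. Mason \cite{Mason} proved, for independent data, that it converges to a positive constant along all intermediate sequences only if $\barF$ is RV. For dependent data, see e.g.\ \cite{Hsing,Drees}, where conditions of mixing type are added.

Cadena and Kratz \cite{CK} studied a larger class $\M$. By their Theorem 1.1, a tail belongs to $\M$ if and only if the limit
\begin{equation}\label{eq:M}
\alpha=\lim_{x\to\infty}\frac{-\log\barF(x)}{\log x}
\end{equation}
exists and is finite. The existence of this limit had also appeared in the work of Daley and Goldie \cite{DG} on moments of minima. Cadena \cite{Cadena} showed that
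\begin{equation}\label{eq:cadena}
\hat\alpha=\frac{\log(n/k)}{\log X_{n-k:n}}
\end{equation}
is consistent for independent samples from a continuous $F$ with $\barF\in\M$. Earlier estimators based on logarithmic growth rates are due to de Haan and Resnick \cite{dHR} and Meerschaert and Scheffler \cite{MS}.

Regular variation is therefore not the boundary of tail index estimation. This leaves the questions of where the boundary is, which estimator reaches it, and whether $\M$ has a special place. We answer them for \emph{tail models}, which are classes stable under the addition of, and the maximum with, independent Pareto noise (Definition \ref{def:model}). Hall's class, RV and $\M$ are examples. One estimator is enough, namely the minimum $\est$ of the ratios \eqref{eq:cadena} over $k\le k_n$.

\begin{itemize}
\item If some estimator that uses only the $k_n$ largest observations and their dates is consistent on a tail model, then so is $\est$, with the same $k_n$ (Theorem \ref{teo:depth}).
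\item If any estimator is consistent on a tail model, then so is $\est$ for some deterministic $k_n$. An explicit criterion tells when this is the case (Theorem \ref{teo:all}).
\item For independent data and $k_n=n^{o(1)}$, the largest model that can be reached is $\M$, completed by the tails of infinite index. For $k_n=\lfloor n^\delta\rfloor$ it is an explicit larger class (Theorem \ref{teo:M}).
\end{itemize}

The first two results need no mixing condition and no regularity of the tail, and the competing estimator need only be measurable.

Converse theorems such as Mason's concern one given estimator. At the other extreme there are general topological conditions for the existence of consistent procedures: see Le Cam and Schwartz \cite{LS}, Dembo and Peres \cite{DP} and Ermakov \cite{Ermakov} for independent data, and Nobel \cite{Nobel} and Ryabko \cite{Ryabko} for ergodic data. These conditions neither single out a tail index estimator nor say how many order statistics it needs. Our proof of Theorem \ref{teo:all} takes from the last two papers the use of weak compactness and ergodic decomposition. Its passage from compactness to a common rate is analogous to Talagrand's description of meagre filters \cite{Talagrand}. The divergence of sample moments has been used for testing, for instance by Trapani \cite{Trapani}. Theorem \ref{teo:depth} rests on a different tool, a pathwise thinning of the data.

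Section \ref{sec:main} defines the estimator and proves these three theorems. Section \ref{sec:appl} finds the number of order statistics needed under strong mixing, compares $\est$ with classical estimators, and shows that the assumptions on the model cannot be dropped. Conclusions follow.

\section{Main results}\label{sec:main}

Two settings are treated together. The symbol $\Sc$ denotes either the class of all independent and identically distributed (i.i.d.) sequences, or the class of all stationary ergodic sequences, $X=(X_i)_{i\in\Zset}$ with values in $[0,\infty)$. Membership in a class depends only on the law. We observe $X_1,\dots,X_n$, with order statistics $X_{1:n}\le\dots\le X_{n:n}$. We write $F$ for the distribution of $X_1$, and
$$
U(t)=\inf\{x\ge0:\barF(x)\le 1/t\}\quad(t\ge1),\qquad S_n(p)=\frac1n\sum_{i=1}^nX_i^p .
$$
The parameter of interest is
$$
\alpha(X)=\sup\{p\ge0:EX_1^p<\infty\}\in[0,\infty].
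$$
It is defined for every $X$, and it equals the limit \eqref{eq:M} when that limit exists (see the appendix).

An estimator is a sequence of Borel maps $T_n:[0,\infty)^n\to[0,\infty]$, and $T_n(X)$ stands for $T_n(X_1,\dots,X_n)$. It is weakly (strongly) consistent on $\C\subset\Sc$ if $T_n(X)\to\alpha(X)$ in probability (almost surely) for every $X\in\C$. \emph{A result stated with the bare word ``consistent'' holds in both senses, the same sense being used throughout the statement.}

\subsection{Defining the estimator and the models}

We consider integers $k_n$, not necessarily tending to infinity, such that
\begin{equation}\label{kn}
1\le k_n<n\quad(n\ge2),\qquad k_n/n\to0.\tag{k}
\end{equation}
An estimator has \emph{depth $k_n$} if $T_n$ depends on the sample only through the set
$$
\{(i,X_i):1\le i\le n,\ X_i\ge X_{n-k_n+1:n}\}.
$$
Our estimator, which has depth $k_n$, is
\begin{equation}\label{eq:est}
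\est=\est(X)=\min_{1\le k\le k_n}\frac{\log(n/k)}{\log^+X_{n-k+1:n}},
\end{equation}
where a ratio with zero denominator is $\infty$. The rank in \eqref{eq:cadena} has been shifted by one so as to include the maximum. For $0<q<\infty$,
\begin{equation}\label{eq:event}
\est\ge q\quad\Longleftrightarrow\quad X_{n-k+1:n}\le(n/k)^{1/q}\ \text{ for all }k\le k_n .
\end{equation}

For $0<b<\infty$, let $Z^b$ be an i.i.d.\ sequence with $P(Z^b_i>x)=x^{-b}$, $x\ge1$, independent of all other sequences under consideration. Sums and maxima ($\vee$) of sequences are taken termwise. If $X\in\Sc$, then $X\vee Z^b$ and $X+Z^b$ are in $\Sc$, because the product of an ergodic and an i.i.d.\ sequence is ergodic. Both have index $\min(\alpha(X),b)$.

\begin{dfn}\label{def:model}
A class $\C\subset\Sc$ is a \emph{tail model} if it has the following two properties.
\begin{enumerate}[(P1)]
\item If $Y\in\Sc$ and $b<\alpha(Y)$, then $Y\vee Z^b$ and $Y+Z^b$ are in $\C$.
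\item If $X\in\C$ and $b>\alpha(X)$, then $X\vee Z^b$ and $X+Z^b$ are in $\C$.
\end{enumerate}
\end{dfn}

Both conditions say that a lighter perturbation does not lead out of the model. In (P1) a Pareto sequence is perturbed, and in (P2) the perturbation is Pareto. They prevent the index from being encoded in features of the law that are unrelated to the heaviness of the tail (see Section \ref{sec:hyp}).

If $\alpha(V')>\alpha(V)$, then for small $\epsilon>0$, by Markov's inequality,
$$
P(V_1>x)\le P(V_1\vee V_1'>x)\le P(V_1+V_1'>x)\le P(V_1>x-x^{1-\epsilon})+O(x^{-\alpha(V)-\epsilon}).
$$
Hence the sequences of $\Sc$ with $\barF\in\M$ form a tail model. So do those with $\barF$ RV of positive index, and those with $\barF$ in Hall's class \cite{Hall}, where $\barF(x)=Cx^{-\alpha}(1+O(x^{-\beta}))$ for some $C,\alpha,\beta>0$.

\subsection{Consistency of the new estimator}

Condition \eqref{kn} is assumed from now on. We first note that $\est$ never underestimates in the limit.

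\begin{lem}\label{lem:lower}
For every $X\in\Sc$, $\liminf_n\est\ge\alpha(X)$ almost surely (a.s.).
\end{lem}

\begin{proof}
Let $0<q<p<\alpha(X)$. By the ergodic theorem, $K=\sup_nS_n(p)$ is a.s.\ finite. We have $X_{n-k+1:n}\le(Kn/k)^{1/p}$, which is at most $(n/k)^{1/q}$ for all $k\le k_n$ once $n/k_n$ is large. Now use \eqref{eq:event}.
\end{proof}

\begin{lem}\label{lem:pareto}
Let $W$ be i.i.d.\ with $P(W_i>t)=1/t$, $t\ge1$. Then
$$
\max_{k\le k_n}\left|\frac{\log W_{n-k+1:n}}{\log(n/k)}-1\right|\to0\quad\text{a.s.}
$$
\end{lem}

\begin{proof}
The upper bound on the ratios is Lemma \ref{lem:lower}. Let $0<\epsilon<1$. The number of $i\le n$ with $W_i>(n/k)^{1-\epsilon}$ is binomial with mean $k(n/k)^\epsilon$. For large $n$ this mean is at least $\max(2k,n^\epsilon)$ for all $k\le k_n$. By Chernoff's bound, the probability that the number is less than $k$ for some $k\le k_n$ is at most $n\exp(-n^\epsilon/8)$, which is summable.
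\end{proof}

Let $\D(k_n)$ be the class of all $X\in\Sc$ at which $\est$ is consistent. It has a weak and a strong version.

\begin{lem}\label{lem:D}
$\D(k_n)$ is a tail model.
\end{lem}

\begin{proof}
The estimator is nonincreasing in each observation. So $\est(X\vee Z^b)$ and $\est(X+Z^b)$ are at most $\min(\est(X),\est(Z^b))$. By Lemma \ref{lem:pareto}, $\est(Z^b)\to b$ a.s. This gives the upper bounds required for (P1) and (P2), and Lemma \ref{lem:lower} gives the lower bounds.
\end{proof}

\subsection{Universality}

\subsubsection{Among estimators of the same depth}

The next lemma is the key step. It constructs a single sequence with a light tail which has the same large values as $X$ at all sample sizes at which $\est(X)$ is large.

\begin{lem}\label{lem:copy}
Let $X\in\Sc$, $0<p<q<\infty$ and $u_n=(n/k_n)^{1/q}$. There is a coupling of $X$ with some $Y\in\Sc$ such that $Y\le X$, $\alpha(Y)\ge p$ and, a.s.\ for all large $n$,
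\begin{equation}\label{eq:copy}
\est(X)\ge q\quad\Longrightarrow\quad Y_i=X_i\ \text{ for all $1\le i\le n$ with }X_i>2u_n .
\end{equation}
\end{lem}

\begin{proof}
\emph{Ergodic setting.} For integers $j\ge0$ let $A_j=\{i\in\Zset:2^j<X_i\le2^{j+1}\}$. Call a finite interval $I\subset\Zset$ \emph{$j$-sparse} if $|A_j\cap I|\le2^{-jq}|I|$. Put $Y_i=X_i$ if, for some $j$, the date $i$ belongs to $A_j$ and to a $j$-sparse interval. Put $Y_i=0$ otherwise. This rule is measurable and commutes with the shift, so $Y$ is stationary and ergodic.

Suppose that $\est(X)\ge q$. Let $x\ge u_n$, and let $N$ be the number of observations exceeding $x$. By \eqref{eq:event} we have $N<k_n$, and if $N\ge1$ then $x<X_{n-N+1:n}\le(n/N)^{1/q}$. Thus $N\le nx^{-q}$. Now if $1\le i\le n$ and $X_i>2u_n$, then $i\in A_j$ for some $j$ with $2^j>u_n$. Taking $x=2^j$ shows that $[1,n]$ is $j$-sparse, so $Y_i=X_i$. This proves \eqref{eq:copy} for every $n$.

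We bound the tail of $Y$ by the covering argument of the one-dimensional Hardy--Littlewood maximal inequality. Fix $j$ and $\ell$, and let $B$ be the set of $i\in A_j$ that lie in a $j$-sparse interval of length at most $\ell$. Take a minimal cover of $B\cap[1,m]$ by such intervals. They are contained in $[1-\ell,m+\ell]$. No point lies in three of them, since among three intervals with a common point one is contained in the union of the other two. Hence
$$
|B\cap[1,m]|\le\sum_I|A_j\cap I|\le2^{-jq}\cdot2(m+2\ell).
$$
Take expectations, divide by $m$, and let $m\to\infty$ and then $\ell\to\infty$. We obtain $P(2^j<Y_1\le2^{j+1})\le2^{1-jq}$, so that $\alpha(Y)\ge q$.

\emph{I.i.d.\ setting.} Write $X_i=U(W_i)$ with $W$ as in Lemma \ref{lem:pareto}, and put $Y_i=\min(X_i,W_i^{1/p})$. Then $Y$ is i.i.d.\ and $\alpha(Y)\ge p$. Suppose that $\est(X)\ge q$ and that $W_i=W_{n-k+1:n}$ with $k\le k_n$. By \eqref{eq:event} and Lemma \ref{lem:pareto}, for large $n$,
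$$
X_i=X_{n-k+1:n}\le(n/k)^{1/q}\le W_i^{1/p},
$$
so $Y_i=X_i$. All other observations are at most $X_{n-k_n+1:n}\le u_n$.
\end{proof}

\begin{teo}[Universality at a given depth]\label{teo:depth}
If some estimator of depth $k_n$ is consistent on a tail model $\C$, then $\est$, with the same $k_n$, is consistent on $\C$. Thus $\D(k_n)$ is the largest tail model that admits a consistent estimator of depth $k_n$.
\end{teo}

\begin{proof}
Let $T$ be such an estimator, and let $X\in\C$ and $\alpha(X)<q<\infty$. By Lemma \ref{lem:lower} it suffices to show that the events $\{\est(X)\ge q\}$ have probability tending to zero (weak case), or a.s.\ occur finitely often (strong case).

Choose $\alpha(X)<a<b<p<q$. Take $Y$ from Lemma \ref{lem:copy}, and $Z=Z^b$ independent of $(X,Y)$. By Lemma \ref{lem:pareto}, a.s.\ for large $n$,
\begin{equation}\label{eq:mask}
Z_{n-k_n+1:n}>(n/k_n)^{1/p}>2u_n .
\end{equation}
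Suppose that $n$ is large and $\est(X)\ge q$. By \eqref{eq:copy} and $Y\le X$, the samples from $X\vee Z$ and $Y\vee Z$ agree at every date where either of them exceeds $2u_n$. By \eqref{eq:mask} there are at least $k_n$ such dates. As $T$ has depth $k_n$, we get $T_n(X\vee Z)=T_n(Y\vee Z)$. Therefore, a.s.\ for all large $n$,
$$
\est(X)\ge q\quad\Longrightarrow\quad T_n(X\vee Z)\ge a\ \text{ or }\ T_n(Y\vee Z)<a .
$$
By (P2), $X\vee Z$ is in $\C$, and its index is $\alpha(X)<a$. By (P1), $Y\vee Z$ is in $\C$, and its index is $b>a$. The consistency of $T$ now gives the claim in either sense. The last assertion follows from Lemma \ref{lem:D}.
\end{proof}

\begin{rmq}
Only maxima were used in this proof. It also gives a statement without models. Let $T$ have depth $k_n$ and be consistent for the sequences of $\Sc$ with marginal in Hall's class. If $\est$ fails at $X$, then $T$ fails at $X\vee Z^b$ for every $b>\alpha(X)$ close enough to $\alpha(X)$.
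\end{rmq}

\subsubsection{Among all estimators}

A general estimator may use the body of the distribution or the dependence structure, and may select its threshold from the data. The thinning above is then of no help. We use instead the smoothing effect of additive noise. Given $T$ and $0<a<b$, define for $x\in[0,\infty)^\Zset$
$$
\phi_m(x)=P\big(T_m(x_1+Z^b_1,\dots,x_m+Z^b_m)<a\big).
$$

\begin{lem}\label{lem:compact}
Let $T$ be weakly consistent on a tail model, let $0<a<b<p$, and let $l\ge1$ be an integer. There is an integer $M\ge l$ such that
$$
\min_{l\le m\le M}E\phi_m(Y)<\tfrac1{10}
$$
for every stationary sequence $Y$, ergodic or not, with $EY_1^p\le l$. In the i.i.d.\ setting this is asserted only for i.i.d.\ $Y$.
\end{lem}

\begin{proof}
The laws of these sequences form a tight and weakly closed set, hence a compact one. The noise has a density and translation is continuous in $L^1(\mathbb R^m)$, so $\phi_m$ is continuous. Thus $E\phi_m(Y)$ is a continuous function of the law of $Y$.

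If $Y\in\Sc$ and $EY_1^p<\infty$, then $Y+Z^b$ belongs to the model by (P1) and has index $b>a$. Hence $E\phi_m(Y)\to0$. In the ergodic setting this extends to every stationary $Y$ with $EY_1^p<\infty$ by dominated convergence, since almost all ergodic components have a finite $p$th moment. So the open sets $\{E\phi_m(Y)<1/10\}$, $m\ge l$, cover our compact set. Take a finite subcover.
\end{proof}

\begin{teo}[Universality among all estimators]\label{teo:all}
For a tail model $\C$ the following are equivalent.
\begin{enumerate}[(i)]
\item Some estimator is consistent on $\C$.
\item For some sequence $k_n$ satisfying \eqref{kn}, $\est$ is consistent on $\C$.
\item There is a sequence $c_n\to\infty$ such that, for all $X\in\C$ and $p>\alpha(X)$, the inequality $S_n(p)\ge c_n$ holds with probability tending to one (weak case), or a.s.\ for all large $n$ (strong case).
\end{enumerate}
In the i.i.d.\ setting the weak and strong versions are equivalent to each other and to
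\begin{enumerate}
\item[(iv)] There is a function $c(x)\to\infty$ such that, for all $X\in\C$ and $p>\alpha(X)$, we have $E\min(X_1,x)^p\ge c(x)$ for all large $x$.
\end{enumerate}
\end{teo}

How large $n$ or $x$ must be may depend on $X$ and $p$. Only the rate is common to the model.

\begin{proof}
Clearly (ii) implies (i).

\emph{(ii) $\Rightarrow$ (iii).} Let $\alpha(X)<q<p$. If $\est<q$, then $X_{n-k+1:n}>(n/k)^{1/q}$ for some $k\le k_n$, and so $S_n(p)\ge(n/k_n)^{p/q-1}$. We may take $c_n=\log(n/k_n)$.

\emph{(iii) $\Rightarrow$ (ii).} Put $k_n=\lceil n/\sqrt{c_n}\,\rceil$ for large $n$, and let $\alpha(X)<p<q$. If $\est\ge q$, then by \eqref{eq:event}
$$
S_n(p)\le\Big(\frac n{k_n}\Big)^{p/q}+\frac1n\sum_{k\le k_n}\Big(\frac nk\Big)^{p/q}\le\sqrt{c_n}+\frac q{q-p},
$$
which is less than $c_n$ for large $n$. Together with Lemma \ref{lem:lower} this gives (ii).

\emph{Construction of the rate.} Assume (i), with estimator $T$. Enumerate the rational triples $0<a<b<p$. Choose integers $n_1<n_2<\cdots$ such that, for each of the first $l$ triples, the number $M=M(a,b,p,l)$ of Lemma \ref{lem:compact} satisfies
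$$
n_l\ge10M,\qquad n_l^p\ge10\,lM .
$$
Put $c(x)=l$ for $n_l\le x<n_{l+1}$. This function tends to infinity and depends on $T$ only. Since $y^{p'}\ge y^p-1$ for $p'>p$ and $y\ge0$, it suffices to treat rational $p$ and then to replace $c$ by $c-1$.

So fix $X\in\C$ and rationals $a,b,p$ with $\alpha(X)<a<b<p$. From now on $l$ is at least the rank of this triple. By (P2),
\begin{equation}\label{eq:power}
E\phi_m(X)=P(T_m(X+Z^b)<a)\to1 .
\end{equation}

\emph{(i) $\Rightarrow$ (iii) in the ergodic setting.} Let $\tau$ be the shift and $l=c(n)$. Let $V$ be any nonnegative random sequence with $n^{-1}\sum_{i=1}^nV_i^p\le l$ a.s. Extend $(V_1,\dots,V_n)$ periodically and shift the result by an independent uniform element of $\{0,\dots,n-1\}$. This gives a stationary $Y$ with $EY_1^p\le l$. The periodic extension leaves $\phi_m(\tau^iV)$ unchanged for $0\le i\le n-m$. By Lemma \ref{lem:compact} there is therefore an $m\in[l,M]$ with
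\begin{equation}\label{eq:periodic}
E\,\frac1n\sum_{i=0}^{n-1}\phi_m(\tau^iV)\le E\phi_m(Y)+\frac mn<\frac15 .
\end{equation}

Put $B_n=\{S_n(p)\le c(n)\}$. If $P(B_n)>0$, apply \eqref{eq:periodic} to $X$ conditioned on $B_n$. By stationarity,
$$
\tfrac45P(B_n)\le E\Big[1_{B_n}\frac1n\sum_{i=0}^{n-1}\big(1-\phi_m(\tau^iX)\big)\Big]\le\sup_{m'\ge c(n)}\big(1-E\phi_{m'}(X)\big).
$$
This tends to zero by \eqref{eq:power}, which settles the weak case.

If $T$ is strongly consistent, then $\phi_m(X)\to1$ a.s., by Fubini's theorem and bounded convergence. Choose $N$ such that $\psi=\inf_{m\ge N}\phi_m$ satisfies $E\psi(X)>1/2$. Apply \eqref{eq:periodic} to each realization of $X$ in $B_n$, viewed as a deterministic sequence. When $c(n)\ge N$, this shows that $n^{-1}\sum_{i=0}^{n-1}\psi(\tau^iX)<1/5$ on $B_n$. By the ergodic theorem, a.s.\ only finitely many $B_n$ occur.

\emph{The i.i.d.\ setting.} It remains to show that weak (i) implies (iv), and that (iv) implies strong (iii). Let $l=c(x)$ and suppose that $E\min(X_1,x)^p\le l$. Then $P(X_1>x)\le lx^{-p}\le1/(10M)$. Lemma \ref{lem:compact}, applied to $Y_i=\min(X_i,x)$, gives an $m\in[l,M]$ with
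$$
E\phi_m(X)\le E\phi_m(Y)+mP(X_1>x)<\tfrac15 .
$$
By \eqref{eq:power} this is impossible for large $x$, and (iv) follows.

Finally, assume (iv). Hoeffding's inequality for the variables $\min(X_i,\log n)^p$ gives, for large $n$,
$$
P\big(S_n(p)<c(\log n)-1\big)\le\exp\big(-2n/(\log n)^{2p}\big).
$$
This is summable, so strong (iii) holds.
\end{proof}

\begin{rmq}
Suppose that each of countably many tail models has its own consistent estimator. Then one estimator is consistent on their union. Indeed, $\D(k_n)$ increases with $k_n$ by Lemma \ref{lem:lower}, and countably many sequences satisfying \eqref{kn} are eventually dominated by a single such sequence.
\end{rmq}

\subsection{Maximality of $\M$}

For independent data the largest model can be computed. For $0\le\delta<1$ and $v,s>0$, put
$$
g(v)=\frac{\log^+U(e^v)}{v},\qquad G_\delta(s)=\sup_{(1-\delta)s\le v\le s}g(v).
$$
By the appendix, $\limsup_{s\to\infty}G_\delta(s)=1/\alpha(X)$. Let $\M[\delta]$ be the class of i.i.d.\ sequences for which this upper limit is a limit. Again by the appendix, $X\in\M[0]$ if and only if $\barF\in\M$ or $\alpha(X)=\infty$.

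\begin{teo}[The largest model for independent data]\label{teo:M}
In the i.i.d.\ setting, let $\log k_n/\log n\to\delta\in[0,1)$. Then the weak and strong versions of $\D(k_n)$ both equal $\M[\delta]$. In particular, if $k_n=n^{o(1)}$, a tail model admits a consistent estimator of depth $k_n$ if and only if all its tails of finite index belong to $\M$.
\end{teo}

\begin{proof}
Write $X_i=U(W_i)$ and $v_k=\log W_{n-k+1:n}$. By Lemma \ref{lem:pareto}, a.s.,
$$
1/\est=(1+o(1))\max_{k\le k_n}g(v_k).
$$
Consecutive values of $\log(n/k)$ differ by at most $\log2$. So the same lemma shows that the sets $\{v_k/\log n:k\le k_n\}$ converge a.s.\ to $[1-\delta,1]$ in the Hausdorff distance.

Fix $\lambda>1$. Since $vg(v)$ is nondecreasing, $g(v')\ge\lambda^{-2}g(v)$ whenever $v\le v'\le\lambda^2v$. Let $n$ be large. If $s=\lambda^{-1}\log n$, then for each $v\in[(1-\delta)s,s]$ some $v_k$ lies in $[v,\lambda^2v]$. If $\lambda\log n\le s\le\lambda\log(n+1)$, then each interval $[v_k,\lambda^2v_k]$ meets $[(1-\delta)s,s]$. Hence, a.s.\ for large $n$,
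$$
\lambda^{-3}G_\delta(\lambda^{-1}\log n)\le\frac1{\est}\le\lambda^3\inf_{\lambda\log n\le s\le\lambda\log(n+1)}G_\delta(s).
$$
Here $\lambda>1$ is arbitrary. The left inequality and Lemma \ref{lem:lower} give strong consistency on $\M[\delta]$. The right inequality shows that weak consistency forces $\liminf_sG_\delta(s)\ge1/\alpha(X)$. The last assertion follows from Theorem \ref{teo:depth}.
\end{proof}

\begin{rmq}
On $\M[0]$, Lemma \ref{lem:pareto} shows that all the ratios in \eqref{eq:est} converge to $\alpha(X)$, uniformly in $k$. So at depth $n^{o(1)}$ Cadena's original estimator already reaches the largest model. At greater depth it does not (Section \ref{sec:comp}).
\end{rmq}

\section{Applications and examples}\label{sec:appl}

\subsection{Strongly mixing sequences}

Let $\mathcal F_i=\sigma(X_j:j\le i)$. The strong mixing coefficient $\kappa(m)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\mathcal F_0$ and $B\in\sigma(X_j:j\ge m)$. For $\theta>0$, let $\C_\theta$ be the class of stationary sequences with $\barF\in\M$ and $\kappa(m)=O(m^{-\theta})$. The masking argument of Theorem \ref{teo:depth} can be carried out inside this class, and it gives a sharp threshold.

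\begin{teo}[Depth needed under strong mixing]\label{teo:mix}
The following are equivalent.
\begin{enumerate}[(i)]
\item Some estimator of depth $k_n$ is weakly consistent on $\C_\theta$.
\item $\est$ is strongly consistent on $\C_\theta$.
\item $\liminf_n\log k_n/\log n\ge1/(1+\theta)$.
\end{enumerate}
The equivalence remains true if the marginals are restricted to Hall's class.
\end{teo}

\begin{proof}
Clearly (ii) implies (i).

\emph{(iii) $\Rightarrow$ (ii).} Put $\delta=1/(1+\theta)$ and fix $0<\epsilon<1-\delta$. For $r=2^j$, let $t=r^{1-\delta-\epsilon}$, $L=\lceil r^\delta\rceil$ and $\xi_i=1_{\{X_i\ge U(t)\}}$. Then $\pi=E\xi_1\ge1/t$. We use the standard mixingale decomposition (cf.\ \cite{Andrews}). The variables $\xi_i-E(\xi_i\mid\mathcal F_{i-L})$ have second moment at most $\pi$ and are orthogonal at lags $L$ and larger. Moreover $E|E(\xi_i\mid\mathcal F_{i-L})-\pi|\le2\kappa(L)$. Since $\theta\delta=1-\delta$,
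$$
E\Big|\frac1{r\pi}\sum_{i=1}^r\xi_i-1\Big|\le\sqrt{\frac{2Lt}r}+2t\kappa(L)=O(r^{-\epsilon/2}).
$$
By the Borel--Cantelli lemma, a.s.\ for large $j$, at least $r^{\delta+\epsilon}/2$ of the first $r$ observations are at least $U(t)$. For $r\le n<2r$ this number exceeds $k=\min(k_n,\lfloor n^\delta\rfloor)$, and $k=n^{\delta+o(1)}$ by (iii). As $\barF\in\M$,
$$
\est\le\frac{\log(n/k)}{\log U(t)}\longrightarrow\frac{1-\delta}{1-\delta-\epsilon}\,\alpha(X).
$$
Let $\epsilon\to0$ and apply Lemma \ref{lem:lower}.

\emph{(i) $\Rightarrow$ (iii).} We use a sequence whose large values last long, similar to the renewal chain in \cite[Section 2.4]{KSW}. Let $R_j$ be i.i.d.\ with $P(R_j>x)=x^{-1-\theta}$, $x\ge1$, and let
$$
X_i=\max\{R_j:j\le i<j+R_j\}.
$$
The maximum is a.s.\ over a finite nonempty set. We have
$$
\barF(x)=1-\prod_{l\ge0}\big(1-\max(x,l)^{-1-\theta}\big)=\frac{1+\theta}{\theta}\,x^{-\theta}\big(1+O(x^{-\min(1,\theta)})\big),
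$$
so the marginal is in Hall's class, with index $\theta$. Outside an event of probability at most $\sum_{l\ge m}l^{-1-\theta}$, the sequence $(X_i)_{i\ge m}$ coincides with a function of $(R_j)_{j\ge1}$. Hence $X$, and likewise $X\vee Z^b$, has $\kappa(m)=O(m^{-\theta})$. Finally,
$$
X_{n:n}\le\max(X_1,R_2,\dots,R_n)=O_P(n^{1/(1+\theta)}).
$$

Suppose that $k_n\le n^{d}$ along a subsequence, with $d<1/(1+\theta)$. Choose $b$ with $\theta<b<(1-d)(1+\theta)$. Along this subsequence, Lemma \ref{lem:pareto} gives $Z^b_{n-k_n+1:n}>X_{n:n}$ with probability tending to one. An estimator of depth $k_n$ then takes the same value at $X\vee Z^b$ and at $Z^b$. Both sequences are in $\C_\theta$ with marginals in Hall's class, but their indices are $\theta$ and $b$. So (i) fails.
\end{proof}

\subsection{Comparison with classical estimators}\label{sec:comp}

In the rest of this section the data are i.i.d.

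\emph{Linear estimators are not universal.} For $\omega>0$ and $\eta=1/(1+\omega)$, define two quantile functions by
$$
\log U_\pm(e^v)=v\big(2\pm\eta\sin(\omega\log v)\big),\qquad v>0 .
$$
The derivative of the right side lies in $[1,3]$. Both laws have $1/\alpha=2+\eta$, and they belong to $\M[\delta]$ if and only if $\delta\ge1-e^{-2\pi/\omega}$. So the classes $\M[\delta]$ are strictly increasing in $\delta$.

Let $L_n$ be an estimator of $1/\alpha$ that is a linear combination, with deterministic weights, of the logarithms of the order statistics. Examples are Hill's estimator, the qq-estimator \cite{KR} and the reciprocal of \eqref{eq:cadena}. Then
$$
L_n(U_+(W))+L_n(U_-(W))=2L_n(W^2).
$$
Consistency at these three laws would give $2(2+\eta)=4$. Thus no such estimator, whatever its depth, is consistent on any $\M[\delta]$ with $\delta>0$.

\emph{Universality is compatible with fast rates.} In Hall's class, $\log U(t)=\alpha^{-1}\log t+O(1)$ as $t\to\infty$. Also $n/W_{n:n}=O_P(1)$, and $\max_kkW_{n-k+1:n}/n=O_P(1)$ by Daniels' identity $P(\max_kkW_{n-k+1:n}/n\ge y)=1/y$, $y\ge1$ \cite{Daniels}. Hence $\est-\alpha=O_P(1/\log(n/k_n))$. This is slow, but it can be repaired. Given another estimator $H_n$, put
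$$
\tilde\alpha_n=\begin{cases}H_n&\text{if }|H_n-\est|\le(\log(n/k_n))^{-1/2},\\ \est&\text{otherwise.}\end{cases}
$$
Then $\tilde\alpha_n$ is consistent on all of $\D(k_n)$. At every law of Hall's class where $H_n-\alpha=O_P(1/\log n)$, it equals $H_n$ with probability tending to one. It then has the rate and any limit law of $H_n$, which may for instance be the adaptive estimator of Carpentier and Kim \cite{CarpentierKim}.

\subsection{The assumptions on the model}\label{sec:hyp}

Let $\mathcal A$ consist of the laws with mass $1/x_j$ at $x_j$ and the remaining mass at $1$, where $4\le x_1<x_2<\cdots$ are powers of two. They all have index $1$, and
$$
E\min\big(X_1,\sqrt{x_{j+1}}\big)^2\le3+2x_j .
$$
For any $c(x)\to\infty$, a sufficiently sparse choice of the $x_j$ violates condition (iv) of Theorem \ref{teo:all}. By that theorem and Lemma \ref{lem:D}, no $\D(k_n)$ contains $\mathcal A$.

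The class of all laws with index $1$ contains $\mathcal A$ and satisfies (P2), and the constant $1$ is consistent on it. So (P1) cannot be dropped from Theorem \ref{teo:all}.

The union of $\mathcal A$ and the RV laws of positive index satisfies (P1). None of these RV laws is carried by the powers of two. A consistent estimator is thus obtained by answering $1$ if all observations are powers of two, and $\est$ otherwise. So (P2) cannot be dropped either.

Finally, every single law satisfies (iv) with a function $c$ of its own, by a diagonal argument over $p\downarrow\alpha(X)$. The implication from (iv) to (ii) holds for any class, so every law belongs to some $\D(k_n)$. Since no $\D(k_n)$ contains all laws, there is no largest estimable tail model when the depth is unrestricted. The dependence of $k_n$ on the model in Theorem \ref{teo:all} is unavoidable, and no data-driven choice can remove it.

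\section{Conclusions}

For consistency on tail models, the minimum of Cadena's ratios does everything that any estimator can do. It matches estimators of a given depth with that same depth, and it matches arbitrary estimators with a suitable deterministic depth. This holds for independent and for ergodic data, in the weak and in the strong sense. Whether the tail index can be estimated on such a model is thereby reduced to the growth of sample moments. The class $\M$, which was introduced analytically, receives a statistical characterization: among tails of finite index, it is exactly what can be reached from the top $n^{o(1)}$ independent observations. These results concern consistency only. For accuracy under regular tails, $\est$ should be combined with a faster estimator as in Section \ref{sec:comp}.

\appendix

\section{Orders of the tail and of the quantile function}

We recall the standard facts used above. Put $h(x)=-\log\barF(x)/\log x\in[0,\infty]$ for $x>1$. Then
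$$
\alpha(X)=\liminf_{x\to\infty}h(x),\qquad
\limsup_{v\to\infty}g(v)=\frac1{\liminf_{x\to\infty}h(x)},\qquad
\liminf_{v\to\infty}g(v)=\frac1{\limsup_{x\to\infty}h(x)} .
$$

\begin{proof}
If $EX_1^p<\infty$, then $\barF(x)=O(x^{-p})$. Conversely, this bound makes all moments of order less than $p$ finite. This proves the first identity.

By right continuity, $U(t)\le x$ if and only if $\barF(x)\le1/t$. Taking $t=x^r$ with $r>0$ and $x>1$ shows that $h(x)\ge r$ if and only if $g(r\log x)\le1/r$. So one of these inequalities holds for all large arguments, or for arbitrarily large arguments, exactly when the other does. The two remaining identities follow.
\end{proof}

\end{document}
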